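# A Kaczmarz step overwrites one coordinate: a short proof of the rounding residual identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang recently proved an identity showing that stochastic rounding of the iterates of randomized Kaczmarz acts like an increase of the squared residual by $\|A\|_F^2\bar\eta$, where $\bar\eta$ is the long-run mean squared rounding error. We give a scalar proof in the same model: the rows are nonzero and sampled by squared norm, the update is exact, the stored iterate is rounded, and there is no overflow. The proof uses the classical fact that a Kaczmarz step changes one coordinate in a suitable basis. It gives the one-step identity for any rank and any reference point. The long-run identity follows when $\bar\eta$ exists and the mean squared error grows sublinearly; for full column rank the first condition implies the second. Bounding each rounding error by the iterate that it produces then gives Chang's forward error floor with smaller constants. This needs full column rank and $\tilde\kappa u<1$, in place of $\tilde\kappa u<\frac12$, where $\tilde\kappa=\|A\|_F\|A^+\|$ and $u$ is the unit roundoff. Under these conditions an argument of Epperly, Goldshlager and Webber also recovers Chang's tail-averaging bound in a few lines.

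**Keywords:** randomized Kaczmarz; stochastic rounding; rounding error analysis; energy conservation; tail averaging

**MSC:** 65F10, 65G50, 65F20

## 1 Introduction

Randomized Kaczmarz [1] approaches a solution of $Ax=b$ by enforcing one randomly drawn equation in each step. In finite precision every step also commits a rounding error, and these errors limit the attainable accuracy. For invertible $A$ and small $\tilde\kappa^2u$, Dereziński, Epperly, Needell and Xue [2] bounded the limiting relative error by $\tilde\kappa^2u$, up to a factor depending on the dimension, and reduced it to $\tilde\kappa u$ by iterative refinement.

Stochastic rounding, SR for short, chooses between the two neighbouring floating-point numbers so that the error has mean zero [3]. Chang [4] analysed randomized Kaczmarz with exact updates and SR storage. The main theorem of that paper [4, Thm. 1] is an identity in which the rounding errors appear as an extra squared residual. Its principal consequence [4, Thm. 2] is a floor of order $\tilde\kappa u$ for consistent systems of full column rank, provided $\tilde\kappa u<\frac12$ and underflow is negligible. Both proofs go through a vector recursion that writes the new error as a projected old error, a residual term and a rounding term. This follows the analysis of inconsistent systems in exact arithmetic [5–7]. We know of no other proof of the identity in this model.

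The idea used here comes from adaptive filtering. The energy conservation relation of Sayed and Rupp [8] compares the squared errors before and after an update, before any expectation is taken. Equation (5) below is this relation for a Kaczmarz step. Its geometric reading is also known [9], and Yousef and Sayed [10] applied the relation to filters in fixed-point arithmetic. Arbitrary reference points were used for exact Kaczmarz iterations by Bergou et al. [11, Thm. 5].

The floor is related to work on iterations with unbiased compression of the iterates [12,13]. For a consistent system of full column rank, without underflow and with $2\tilde\kappa^2u^2<1$, the theorem of Chraibi et al. [13, Thm. 1] gives the mean squared floor $2\tilde\kappa^2u^2\|x_\star\|^2/(1-2\tilde\kappa^2u^2)$. This has the right order but twice the leading constant of [4].

We prove the following in the model of [4], without using any of the results above.

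1. The residual identity is the average of one scalar equation (Theorem 1). The proof needs no vector recursion, projection matrix or expected projector. It is valid for any rank and any reference point. For full column rank, the boundedness assumption that [4] makes for the long-run form can be dropped (Corollary 1).

2. For full column rank and $\tilde\kappa u<1$, the floor follows from the identity and one convexity inequality (Theorem 2). The simplification is to bound the rounding error by the *next* iterate, so that the Kaczmarz step does not have to be analysed a second time. The result implies [4, Thm. 2] term by term.

3. For full column rank and bounded noise moments, the covariance argument of Epperly, Goldshlager and Webber [7] gives a bound that implies [4, Thm. 4] (Theorem 3). It replaces the martingale expansion and summation by parts used there.

Chang's proof of the identity is already short and rests on the same orthogonality. The saving in item 1 is therefore in the objects and computations needed, whereas items 2 and 3 remove whole steps. Table 1 summarizes the related work.

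**Table 1.** Closest work. RK stands for randomized Kaczmarz.

| Work | Setting | Relevant result |
|---|---|---|
| Sayed, Rupp [8]; Yousef, Sayed [10] | adaptive filters, exact or fixed point | energy relation; steady-state analysis |
| Epperly et al. [7] | RK, exact arithmetic | one-step relation; tail averages |
| Bergou et al. [11] | RK, exact arithmetic | error bound about any point |
| Chraibi et al. [13] | contractions with compressed iterates | floor with leading constant 2 |
| Chang [4] | RK with SR, full column rank | identity about $x_\star$; floor for $\tilde\kappa u<\frac12$ |
| This paper | RK with SR | identity about any point; floor for full column rank and $\tilde\kappa u<1$ |

The model is described in Section 2. Section 3 proves the identity and the floor, Section 4 treats tail averages, and Section 5 concludes.

## 2 Setting

Let $A\in\mathbb R^{m\times n}$ have nonzero rows $a_1^T,\dots,a_m^T$, a condition implicit in [4]. Let $b\in\mathbb R^m$, $x_\star=A^+b$ and $r_\star=b-Ax_\star$. The starting point $\hat x_0$ is deterministic. Step $k$ selects the index $i=i_k$ with probability $\|a_i\|^2/\|A\|_F^2$, independently of all earlier choices, and computes

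$$
v_k=\hat x_k+\frac{b_i-a_i^T\hat x_k}{\|a_i\|^2}\,a_i,\qquad \hat x_{k+1}=\mathrm{fl}(v_k)=v_k+\delta_k. \tag{1}
$$

Here $v_k$ is exact, and fl rounds componentwise to a binary format with unit roundoff $u$ and subnormal spacing $\epsilon_s$. Overflow is excluded. Let $\mathcal F_k$ denote the history before step $k$, let $\mathcal G_k=\sigma(\mathcal F_k,i_k)$, and put $\eta_k=\mathbb E\|\delta_k\|^2$.

SR leaves floating-point numbers unchanged. If $\xi$ lies between consecutive floating-point numbers $\xi_-<\xi_+$, it returns $\xi_+$ with probability $(\xi-\xi_-)/(\xi_+-\xi_-)$ and $\xi_-$ otherwise, using fresh randomness. We need two standard properties [3].

**Lemma 1.** *SR satisfies*

*(S1) $\eta_k<\infty$ and $\mathbb E[\delta_k\mid\mathcal G_k]=0$;*

*(S2′) $\eta_k\le u^2\,\mathbb E\|v_k\|^2+\tau$, where $\tau=n\epsilon_s^2/4$, or $\tau=0$ if no underflow occurs.*

*Proof.* Each $\delta_k$ takes finitely many values. With $h=\xi_+-\xi_-$, the error in rounding $\xi$ has mean zero and variance $(\xi_+-\xi)(\xi-\xi_-)\le h^2/4$. We have $h\le2u|\xi|$ in the normal range and $h=\epsilon_s$ below it. Sum over the components of $v_k$ and take expectations. □

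Property (S2′) is also implied by the condition called (S2) in [4], so our hypotheses are no stronger than the ones there. Since $v_k$ is $\mathcal G_k$-measurable, (S1) gives the bias–variance decomposition

$$
\mathbb E\|\hat x_{k+1}-y\|^2=\mathbb E\|v_k-y\|^2+\eta_k\qquad\text{for every fixed }y\in\mathbb R^n. \tag{2}
$$

## 3 The rounding residual

Fix any $z\in\mathbb R^n$ and write $e_k=\hat x_k-z$ and $r=b-Az$. For $z=x_\star$ and bounded $\mathbb E\|e_k\|^2$, the following statement is the main theorem of [4].

**Theorem 1 (residual identity).** *Under (S1), for all $k\ge0$,*

$$
\mathbb E\|e_{k+1}\|^2-\mathbb E\|e_k\|^2=\frac{\|r\|^2-\mathbb E\|Ae_k\|^2}{\|A\|_F^2}+\eta_k. \tag{3}
$$

*If moreover $\mathbb E\|e_K\|^2=o(K)$ and $K^{-1}\sum_{k<K}\eta_k$ converges to a number $\bar\eta$, then*

$$
\lim_{K\to\infty}\frac1K\sum_{k<K}\mathbb E\|Ae_k\|^2=\|r\|^2+\|A\|_F^2\,\bar\eta. \tag{4}
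$$

*Proof.* The step from $\hat x_k$ to $v_k$ is parallel to $a_i$ and ends on $a_i^Tv_k=b_i$. In an orthonormal basis containing $a_i/\|a_i\|$, it thus changes a single coordinate of the error, from $(Ae_k)_i/\|a_i\|$ to $r_i/\|a_i\|$. Hence

$$
\|v_k-z\|^2-\|e_k\|^2=\frac{r_i^2-(Ae_k)_i^2}{\|a_i\|^2}. \tag{5}
$$

Averaging over $i$ with the probabilities $\|a_i\|^2/\|A\|_F^2$ turns the right side into $(\|r\|^2-\|Ae_k\|^2)/\|A\|_F^2$. By (2), rounding adds $\eta_k$, which proves (3). The mean of the left side of (3) over $k<K$ is $(\mathbb E\|e_K\|^2-\|e_0\|^2)/K\to0$, which proves (4). □

The proof in [4] introduces the projectors $a_ia_i^T/\|a_i\|^2$, their expectation and the vectors $r_{\star,i}a_i/\|a_i\|^2$. It derives a three-term recursion for the error, squares it, and evaluates the squares and the cross terms. Here one squared coordinate is exchanged for another, and the sampling probability cancels their common denominator.

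From now on $A$ has full column rank. Put $\rho_0=1-\tilde\kappa^{-2}\in[0,1)$ and $\nu_k=\|r\|^2/\|A\|_F^2+\eta_k$. Because $\|Ae_k\|\ge\|e_k\|/\|A^+\|$, identity (3) gives

$$
\mathbb E\|e_{k+1}\|^2\le\rho_0\,\mathbb E\|e_k\|^2+\nu_k, \tag{6}
$$

and by iteration, for $K\ge1$,

$$
\mathbb E\|e_K\|^2\le\rho_0^K\|e_0\|^2+\tilde\kappa^2\max_{k<K}\nu_k. \tag{7}
$$

**Corollary 1 (no growth condition).** *If $A$ has full column rank, (S1) holds and the finite limit $\bar\eta$ exists, then (4) holds.*

*Proof.* Convergence of the means of $\eta_k$ forces $\eta_k=o(k)$. The right side of (7) is then $o(K)$. □

To obtain the floor we must bound $\eta_k$ in (6). Property (S2′) does so in terms of the unrounded vector $v_k$. By (2) we may replace $v_k$ by the rounded vector $\hat x_{k+1}$, whose error already stands on the left of (6). This is a mean-square version of the device of running error analysis, in which a rounding error is bounded by the computed result [14, Sec. 3.3].

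**Theorem 2 (forward error floor).** *Let $A$ have full column rank, and assume (S1), (S2′) and $\theta:=\tilde\kappa u<1$. Then for all $k\ge0$*

$$
\mathbb E\|e_k\|^2\le q^k\|e_0\|^2+L, \tag{8}
$$

*where*

$$
q=1-\frac{1-\theta}{\tilde\kappa^2-\theta},\qquad
L=\frac{\tilde\kappa^2}{1-\theta}\left(\frac{\|r\|^2}{\|A\|_F^2}+\tau\right)+\frac{\theta^2\|z\|^2}{(1-\theta)^2}.
$$

*Proof.* By (2) with $y=0$ and convexity of the squared norm,

$$
\mathbb E\|v_k\|^2\le\mathbb E\|e_{k+1}+z\|^2\le\frac{\mathbb E\|e_{k+1}\|^2}{\theta}+\frac{\|z\|^2}{1-\theta}.
$$

Insert this into (S2′) and the result into (6), and multiply by $\tilde\kappa^2$:

$$
(\tilde\kappa^2-\theta)\,\mathbb E\|e_{k+1}\|^2\le(\tilde\kappa^2-1)\,\mathbb E\|e_k\|^2+(1-\theta)L.
$$

That is, $\mathbb E\|e_{k+1}\|^2\le q\,\mathbb E\|e_k\|^2+(1-q)L$ with $0\le q<1$, and (8) follows by induction. □

To compare with [4, Thm. 2], take $z=x_\star$ and $\theta<\frac12$, and put $d=1-\theta-\theta^2$. The bound stated there is

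$$
\mathbb E\|e_k\|^2\le\left(1-\frac d{\tilde\kappa^2}\right)^k\|e_0\|^2+\frac{\tilde\kappa^2}{d}\left(\frac{\|r_\star\|^2}{\|A\|_F^2}+\frac{n\epsilon_s^2}{4}\right)+\frac{\theta^2(1+\theta)}{d}\left(\|x_\star\|^2+\frac{\|r_\star\|^2}{\|A\|_F^2}\right).
$$

It follows from (8) term by term, because

$$
q\le1-\frac d{\tilde\kappa^2},\qquad 1-\theta\ge d,\qquad (1+\theta)(1-\theta)^2=d+\theta^3\ge d.
$$

For a consistent system without underflow, (8) gives

$$
\limsup_{k\to\infty}\mathbb E\|e_k\|^2\le\frac{\tilde\kappa^2u^2\|x_\star\|^2}{(1-\tilde\kappa u)^2},
$$

which contains the remaining assertion of that theorem.

Both proofs use a weighted inequality for the square of a sum. In [4] it is applied to a splitting of $v_k$ along the sampled row, and the second moment of one part is then computed from the normal equations. Our proof needs neither the splitting nor that computation, which is why it works for every $z$.

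## 4 Tail averaging

Take $z=x_\star$ and let $\nu^*=\sup_k\nu_k$. By (2), $\eta_k\le\mathbb E\|e_{k+1}\|^2$, so $\nu^*$ is finite under the assumptions of Theorem 2. For $0\le t_b<t$ put $T=t-t_b$ and $\bar x_t=T^{-1}\sum_{k=t_b}^{t-1}\hat x_k$.

The next proof is that of [7, Thm. 3] with (7) as its input. Chang notes that the argument of [7] carries over to SR, but proves [4, Thm. 4] by a longer route. We record that the direct route also gives the smaller bound.

**Theorem 3 (tail averaging).** *Let $A$ have full column rank, and assume (S1) and $\nu^*<\infty$. Then*

$$
\mathbb E\|\bar x_t-x_\star\|^2\le\tilde\kappa^2(2\tilde\kappa^2-1)\left(\frac{\nu^*}{T}+\frac{\rho_0^{t_b}\|e_0\|^2}{T^2}\right). \tag{9}
$$

*Proof.* Let $S=A^TA/\|A\|_F^2$, so that $\|I-S\|=\rho_0$. By (1), (S1) and $A^Tr_\star=0$, we have $\mathbb E[e_{k+1}\mid\mathcal F_k]=(I-S)e_k$. For $j\le k$ this gives

$$
\mathbb E[e_j^Te_k]=\mathbb E[e_j^T(I-S)^{k-j}e_j]\le\rho_0^{k-j}\,\mathbb E\|e_j\|^2.
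$$

Sum over all pairs of indices in the window, using $1+2\sum_{l\ge1}\rho_0^l=2\tilde\kappa^2-1$ and then (7):

$$
T^2\,\mathbb E\|\bar x_t-x_\star\|^2\le(2\tilde\kappa^2-1)\sum_{j=t_b}^{t-1}\mathbb E\|e_j\|^2\le(2\tilde\kappa^2-1)\,\tilde\kappa^2\left(\rho_0^{t_b}\|e_0\|^2+T\nu^*\right).\qquad\square
$$

The bound of [4, Thm. 4], stated for $t_b\ge2$, is a sum of nonnegative terms that include $2\tilde\kappa^4\nu^*/T$ and $\tilde\kappa^4(\tilde\kappa^2+2)\rho_0^{t_b-2}\|e_0\|^2/T^2$. These two terms alone are at least the right side of (9).

## 5 Conclusions

The residual identity needs two facts: a Kaczmarz step overwrites one coordinate of the error, and unbiased rounding adds its variance. For full column rank and $\tilde\kappa u<1$, bounding that variance by the next iterate turns the identity into a scalar recursion for the floor, and the tail-averaging bound follows as in exact arithmetic. Theorems 1, 2 and 4 of [4] are thereby recovered in full. We have not revisited the trace formula or the analysis of SR with few random bits in [4]. As in that paper, rounding inside the update and overflow lie outside the model.

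## References

[1] T. Strohmer, R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, J. Fourier Anal. Appl. 15 (2009) 262–278.

[2] M. Dereziński, E. N. Epperly, D. Needell, A. Xue, Numerical instabilities in the Kaczmarz method and stabilization by iterative refinement, arXiv:2605.17185, 2026.

[3] M. Croci, M. Fasi, N. J. Higham, T. Mary, M. Mikaitis, Stochastic rounding: implementation, error analysis and applications, R. Soc. Open Sci. 9 (2022) 211631.

[4] L. Chang, Stochastic rounding turns rounding errors into a residual: randomized Kaczmarz in low precision, Research Square preprint, 2026, doi:10.21203/rs.3.rs-11576594/v1.

[5] D. Needell, Randomized Kaczmarz solver for noisy linear systems, BIT Numer. Math. 50 (2010) 395–403.

[6] A. Zouzias, N. M. Freris, Randomized extended Kaczmarz for solving least squares, SIAM J. Matrix Anal. Appl. 34 (2013) 773–793.

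[7] E. N. Epperly, G. Goldshlager, R. J. Webber, Randomized Kaczmarz with tail averaging, Appl. Comput. Harmon. Anal. 80 (2026) 101812; theorem numbers refer to arXiv:2411.19877.

[8] A. H. Sayed, M. Rupp, Error-energy bounds for adaptive gradient algorithms, IEEE Trans. Signal Process. 44 (1996) 1982–1989.

[9] A. H. Sayed, Fundamentals of Adaptive Filtering, Wiley, 2003.

[10] N. R. Yousef, A. H. Sayed, Fixed-point steady-state analysis of adaptive filters, Int. J. Adapt. Control Signal Process. 17 (2003) 237–258.

[11] E. H. Bergou, S. Boucherouite, A. Dutta, X. Li, A. Ma, Where have all the Kaczmarz iterates gone?, arXiv:2510.08563, 2025.

[12] A. Khaled, P. Richtárik, Gradient descent with compressed iterates, arXiv:1909.04716, 2019.

[13] S. Chraibi, A. Khaled, D. Kovalev, P. Richtárik, A. Salim, M. Takáč, Distributed fixed point methods with compressed iterates, arXiv:1912.09925, 2019.

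[14] N. J. Higham, Accuracy and Stability of Numerical Algorithms, 2nd ed., SIAM, 2002.
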